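# Online Prediction over the Permutahedron by Shifting One Coordinate

Claude

*Autonomous unpublished manuscript*

We give a short proof of the loss bound of Yasutake, Hatano, Kijima, Takimoto and Takeda for online prediction of permutations, with the same constants and for every learning rate. The player subtracts geometric noise from the cumulative losses and sorts. The analysis consists of a unit shift of one noise coordinate and a telescoping sum.

## 1. Introduction

Ranking and scheduling often require an order to be fixed before its cost is known. Let $n\ge2$, and let $S_n$ be the set of vectors obtained by permuting the entries of $(1,\dots,n)$. These are the vertices of the permutahedron. We study a game of $T$ trials, in which trial $t$ proceeds as follows.

1. The player commits to some $\boldsymbol\sigma_t\in S_n$, possibly at random.
2. A vector $\boldsymbol\ell_t\in[0,1]^n$, chosen by an adversary, is revealed.
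3. The player pays $\boldsymbol\sigma_t\cdot\boldsymbol\ell_t$.

The *regret* is the player's total payment minus

$$\mathrm{OPT}=\min_{\boldsymbol\sigma\in S_n}\sum_{t=1}^T\boldsymbol\sigma\cdot\boldsymbol\ell_t .$$

For instance, if job $i$ has length $\ell_i$ and is placed $\sigma_i$-th from the end of a queue, then $\boldsymbol\sigma\cdot\boldsymbol\ell$ is the total completion time.

The main theorem of Yasutake et al. [10, Theorem 2] provides, for every $\eta>0$, a player that uses $O(n^2)$ time per trial and $O(n)$ space and satisfies

$$E\left[\sum_{t=1}^T\boldsymbol\sigma_t\cdot\boldsymbol\ell_t\right]\le\frac{\eta\,\mathrm{OPT}+\frac{n(n+1)}2\ln n}{1-e^{-\eta}}.\tag{1}$$

In this paper we prove this guarantee with a simpler player in place of their algorithm PermutahedLearn. It uses $O(n\log n)$ time per trial and $O(n)$ space, and its expected regret after tuning is $O(n^2\sqrt T)$.

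Earlier proofs take one of two routes. Following Helmbold and Warmuth [7], Yasutake et al. project onto a polytope in relative entropy and decompose the result into vertices. Most of their proof concerns these two subroutines, which Suehiro et al. [9] extended to submodular constraints.

The second route is due to Ailon [1, 2], who obtained regret $O(n\sqrt{\mathrm{OPT}}+n^2)$ in $O(n\log n)$ time per trial. His argument [1, Section 6] is the simplest earlier one we know. It rewrites the loss as a sum over pairs of objects, computes the exact pairwise marginals of a noisy sorting procedure, and carries out the potential analysis of exponential weights for each pair. Our proof needs none of these three steps. In particular, it computes nothing about the distribution of the predicted permutation. The rates we obtain are already in Ailon's work, and our contribution is the proof.

Our player is an instance of Follow the Perturbed Leader, due to Hannan [5] and Kalai and Vempala [8], and Lemma 2 below is the usual "be the leader" argument. Geometric noise and the division into two lemmas are standard for the experts problem [3, 6]. The general analysis in [8] shifts all noise coordinates at once, and its additive bound is only $O(n^{5/2}\sqrt T)$ here. Ailon [1] noted this and pointed out that perturbed leaders can do better on rankings. Indeed, his Plackett–Luce procedure is sorting with Gumbel noise.

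The step that shortens the proof is Lemma 1: because ranks are monotone, the rank of object $i$ can be controlled by shifting the noise of object $i$ alone. The same device appears in the privacy proof of Report Noisy Max [4, Section 3.3].

## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$, and let $\boldsymbol e_i$ be the $i$-th unit vector. For $\boldsymbol x\in\mathbb R^n$, let $\boldsymbol r(\boldsymbol x)\in S_n$ rank the coordinates from largest to smallest, with ties broken by index:

$$r_i(\boldsymbol x)=1+\bigl|\{j<i: x_j\ge x_i\}\bigr|+\bigl|\{j>i: x_j>x_i\}\bigr|.$$

We use two properties of this map.

- **Optimality.** $\boldsymbol r(\boldsymbol x)\cdot\boldsymbol x\le\boldsymbol\sigma\cdot\boldsymbol x$ for every $\boldsymbol\sigma\in S_n$.
- **Monotonicity.** Lowering $x_i$, or raising other coordinates, cannot decrease $r_i(\boldsymbol x)$.

Optimality is the rearrangement inequality: if $x_i>x_j$ and $\sigma_i>\sigma_j$, then exchanging $\sigma_i$ and $\sigma_j$ lowers $\boldsymbol\sigma\cdot\boldsymbol x$, and the order among tied coordinates has no effect. Monotonicity is immediate from the formula.

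## 3. Algorithm

### 3.1 Main Structure

Fix $\varepsilon>0$. Let $P$ be the distribution on $\mathbb N^n$ whose coordinates are independent and take the value $k$ with probability $\varepsilon/(1+\varepsilon)^{k+1}$. Each coordinate has mean $1/\varepsilon$, and

$$P(\boldsymbol z)=(1+\varepsilon)P(\boldsymbol z+\boldsymbol e_i)\qquad\text{for all }\boldsymbol z\in\mathbb N^n\text{ and all }i.\tag{2}$$

The player is given in Fig. 1.

> **Fig. 1** PerturbedSort$(\varepsilon)$
>
> Start from $\boldsymbol L_0=\boldsymbol 0$. In trial $t=1,\dots,T$:
>
> (a) Draw a fresh $\boldsymbol z_t$ from $P$.
>
> (b) Play $\boldsymbol\sigma_t=\boldsymbol r(\boldsymbol L_{t-1}-\boldsymbol z_t)$.
>
> (c) Observe $\boldsymbol\ell_t$ and set $\boldsymbol L_t=\boldsymbol L_{t-1}+\boldsymbol\ell_t$.

A noise coordinate can be generated as $\lfloor\log_{1+\varepsilon}(1/u)\rfloor$ with $u$ uniform on $(0,1]$. As in [10], we count operations on reals and random draws at unit cost. A trial therefore takes $O(n\log n)$ time, spent on sorting, and $O(n)$ space.

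For the analysis, fix any loss sequence and write the mean prediction as

$$\boldsymbol p_t=\sum_{\boldsymbol z\in\mathbb N^n}P(\boldsymbol z)\,\boldsymbol r(\boldsymbol L_{t-1}-\boldsymbol z),\qquad t=1,\dots,T+1.$$

We first compare consecutive mean predictions.

**Lemma 1.** *For all $t\le T$ and all $i$, we have $p_{t,i}\le(1+\varepsilon)\,p_{t+1,i}$.*

*Proof.* The vector $\boldsymbol\ell_t-\boldsymbol e_i$ is nonpositive in coordinate $i$ and nonnegative elsewhere. By monotonicity, adding it cannot decrease $r_i$. Together with (2), this gives

$$p_{t,i}\le(1+\varepsilon)\sum_{\boldsymbol z\in\mathbb N^n}P(\boldsymbol z+\boldsymbol e_i)\,r_i\bigl(\boldsymbol L_t-(\boldsymbol z+\boldsymbol e_i)\bigr)\le(1+\varepsilon)\,p_{t+1,i}.$$

The last step holds because the sum consists of some of the positive terms that define $p_{t+1,i}$. □

Next we bound the loss of predictions that look one trial ahead.

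**Lemma 2.** $\displaystyle\sum_{t=1}^T\boldsymbol p_{t+1}\cdot\boldsymbol\ell_t\le\mathrm{OPT}+\frac{n(n-1)}{2\varepsilon}$.

*Proof.* Let $\boldsymbol\sigma^*$ attain $\mathrm{OPT}$. Fix $\boldsymbol z\in\mathbb N^n$ and put $\boldsymbol x_t=\boldsymbol L_t-\boldsymbol z$. Since $\boldsymbol\ell_t=\boldsymbol x_t-\boldsymbol x_{t-1}$, optimality at $\boldsymbol x_{t-1}$ gives

$$\boldsymbol r(\boldsymbol x_t)\cdot\boldsymbol\ell_t\le\boldsymbol r(\boldsymbol x_t)\cdot\boldsymbol x_t-\boldsymbol r(\boldsymbol x_{t-1})\cdot\boldsymbol x_{t-1}.$$

Sum over $t$, and use $\boldsymbol x_0=-\boldsymbol z$ and optimality at $\boldsymbol x_T$:

$$\sum_{t=1}^T\boldsymbol r(\boldsymbol x_t)\cdot\boldsymbol\ell_t\le\boldsymbol\sigma^*\cdot(\boldsymbol L_T-\boldsymbol z)+\boldsymbol r(-\boldsymbol z)\cdot\boldsymbol z\le\mathrm{OPT}+\sum_{i=1}^n(n-\sigma_i^*)z_i .$$

Now average over $\boldsymbol z$ under $P$. Each $z_i$ has mean $1/\varepsilon$, and $\sum_i(n-\sigma^*_i)=n(n-1)/2$. □

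### 3.2 Main Result

**Theorem 1.** *For every $\varepsilon>0$ and every loss sequence, PerturbedSort$(\varepsilon)$ satisfies*

$$E\left[\sum_{t=1}^T\boldsymbol\sigma_t\cdot\boldsymbol\ell_t\right]\le(1+\varepsilon)\left(\mathrm{OPT}+\frac{n(n-1)}{2\varepsilon}\right).\tag{3}$$

*In particular, PerturbedSort$(\eta/2)$ satisfies (1) for every $\eta>0$.*

*Proof.* The expected loss is $\sum_t\boldsymbol p_t\cdot\boldsymbol\ell_t$. Since the losses are nonnegative, Lemmas 1 and 2 give (3).

To compare the constants with (1), we use $\ln x\ge 2(x-1)/(x+1)$ for $x\ge1$. This holds because the two sides agree at $1$ and their derivatives satisfy $1/x\ge4/(x+1)^2$. At $x=e^\eta$ and at $x=n$, it rearranges to

$$1+\frac\eta2\le\frac{\eta}{1-e^{-\eta}}\qquad\text{and}\qquad n(n-1)\le\frac{n(n+1)}2\ln n .$$

Substituting both into (3) with $\varepsilon=\eta/2$ yields (1). □

The proof also covers an adversary who chooses $\boldsymbol\ell_t$ after seeing $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_{t-1}$. The noise is fresh, so $E[\boldsymbol\sigma_t\cdot\boldsymbol\ell_t]=E[\boldsymbol p_t\cdot\boldsymbol\ell_t]$, and both lemmas hold for each realized loss sequence. Thus (1) and (3) hold with $E[\mathrm{OPT}]$ on the right.

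**Corollary 2.** *For $\varepsilon=1/\sqrt T$, the expected regret is at most $n^2\sqrt T+n(n-1)/2$. It is also $O(n^2\sqrt T)$ for $\varepsilon=\eta/2$ with $\eta=2\ln(1+1/\sqrt T)$, the choice made in [10, Corollary 3].*

*Proof.* Since $\mathrm{OPT}\le Tn(n+1)/2$, inequality (3) bounds the expected regret by

$$\varepsilon T\,\frac{n(n+1)}2+\left(1+\frac1\varepsilon\right)\frac{n(n-1)}2 .$$

The first claim follows by substitution. The second follows from $\frac1{2\sqrt T}\le\ln(1+1/\sqrt T)\le\frac1{\sqrt T}$. □

## 4. Lower Bound

Yasutake et al. also state a lower bound of $\Omega(n^2\sqrt{T\ln n})$ [10, Theorem 5]. That statement is false: it contradicts Corollary 2, as well as the upper bounds in [1, 2]. Their reduction produces loss vectors with all coordinates equal, on which every player has zero regret.

The correct order is $n^2\sqrt T$, and matching lower bounds are given by Ailon [1, 2]. We include the standard random-sign argument to show that the player above is optimal up to a constant factor. It is not needed for Theorem 1.

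**Theorem 3.** *For every player and every $T\ge1$, some loss sequence forces expected regret at least $\lfloor n^2/4\rfloor\sqrt{T/12}$.*

*Proof.* Put $m=\lfloor n/2\rfloor$. Let $\boldsymbol v$ have its first $m$ entries equal to $1$, its last $m$ entries equal to $-1$, and middle entry $0$ if $n$ is odd. Take independent uniform signs $s_1,\dots,s_T$, and set $\boldsymbol\ell_t=(\boldsymbol 1+s_t\boldsymbol v)/2$ and $S=\sum_ts_t$.

Since $s_t$ is independent of $\boldsymbol\sigma_t$, the player's expected loss is $Tn(n+1)/4$. The permutations $(1,\dots,n)$ and $(n,\dots,1)$ have inner products $-m(n-m)$ and $m(n-m)$ with $\boldsymbol v$, and $m(n-m)=\lfloor n^2/4\rfloor$. Hence

$$\mathrm{OPT}\le\frac{Tn(n+1)}4-\frac{\lfloor n^2/4\rfloor}2\,|S| .$$

We have $E[S^2]=T$ and $E[S^4]\le3T^2$, so Hölder's inequality gives $E|S|\ge E[S^2]^{3/2}/E[S^4]^{1/2}\ge\sqrt{T/3}$. The claimed bound therefore holds on average over the signs, and so for some choice of them. □

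## 5. Conclusion

The guarantee of [10] follows from two properties of sorting: it minimizes the linear loss, and each rank is monotone in the scores. Monotonicity lets us pay for a shift of one noise coordinate instead of all $n$. This makes projection, decomposition and the reduction to pairs unnecessary.
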